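# The Effective Minibatch Size of Contrastive Learning, and When Relative Predictive Coding Exceeds It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the choice of a contrastive objective can make up for a small minibatch. A learner sees the scores of $m$ critics on $n$ i.i.d. pairs, in minibatches of size $B$. It must choose one critic for retrieving a positive among $K\ge\max\{2B,36\}$ distractors. Put $v=n/\log m$ and assume $v\ge B^3$. We prove that the worst-case regret of the best objective vanishes if and only if $K=o(B_{\rm eff})$, for an explicit $B_{\rm eff}\asymp B\min\{B,\log v\}$. When $K\ll B_{\rm eff}\ll K^2$ and $\log B\ll\log v$, the regret is $\exp(-(1+o(1))B_{\rm eff}/K)$.

The same construction reproduces the expected Contrastive Predictive Coding (CPC) loss with $K$ negatives, to relative error $\delta\le1/2$, from minibatches of size $O(\sqrt{K\log(1/\delta)})$. This holds for every critic with finite loss.

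Lastly, we prove that Relative Predictive Coding (RPC) is less sensitive to minibatch size than CPC. If the class contains the optimal critic of a representation with error $\epsilon$, RPC reaches error $O(\sqrt\epsilon+K/v)$ with minibatches of size two. Under the same assumption and for fixed $\epsilon$, every objective that ignores the scale of each anchor's scores can fail unless $K=O(B\min\{B,\log n\})$.

## 1 Introduction

Contrastive learning trains a critic to score related pairs above unrelated ones. Each training step compares a positive with the few negatives in its minibatch, while the trained model is often used to pick one item from a far larger collection. The usual response is to enlarge the minibatch. A cheaper response would be to change the objective, and several objectives have been proposed for this purpose (Tsai et al., 2021; Chen et al., 2021; Yeh et al., 2022).

Tsai et al. (2021) ask three things of an objective: stable training, low sensitivity to minibatch size, and good downstream performance. They attribute the sensitivity of CPC (Oord et al., 2018) to its use of *instance selection*, in which each anchor picks its positive from a list. Their objective, RPC, scores pairs one at a time and degrades less with small minibatches. Their evidence for this difference is experimental, and it leaves three questions.

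The first question is how much any objective can gain over the minibatch size. We answer it for worst-case retrieval among $K\ge\max\{2B,36\}$ distractors. With $v\ge B^3$ training pairs per nat of model complexity, a minibatch of size $B$ is worth order $B\min\{B,\log v\}$ distractors (Theorem 1). Thus data can replace minibatch size only at a logarithmic rate, and only down to $B\asymp\sqrt K$.

The second question is whether a small minibatch can imitate the CPC loss of a large one. In expectation it can, with a quadratic saving and no bound on the scores (Theorem 2). The resulting objective can have an exponentially large range.

The third question is whether instance selection is really an obstacle. We show that it is, even when every candidate representation comes with its optimal critic. Instance selection then still needs $B\min\{B,\log n\}\gtrsim K$ in the worst case. RPC finds a good representation with $B=2$ and $v$ of order $K$ (Theorem 3).

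All results concern the selection of one critic from a finite class, using scores on independent minibatches. The downstream task is retrieval, or equivalently one-shot classification by the highest score. We make no claim about linear probing, and we report no experiments.

## 2 Proposed Method

Section 2.1 sets up the problem, and Section 2.2 constructs the objective that attains our bounds. Table 1 summarizes the results. All proofs are in the Appendix.

**Table 1:** The number $K$ of distractors that each kind of objective can handle in the worst case, at fixed accuracy.

| Objective | Assumption | Range of $K$ | Result |
|---|---|---|---|
| Monotone row losses, including CPC | arbitrary class | $O(B)$ | Proposition 2 |
| Best possible objective | arbitrary class, $v\ge B^3$ | threshold at order $B\min\{B,\log v\}$ | Theorem 1 |
| Instance selection | class contains the optimal critic of a good representation | $O(B\min\{B,\log n\})$ | Theorem 3(b) |
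| RPC, any $B\ge2$ | same as the previous row | $\Omega(v)$ | Theorem 3(a) |

**Notation.** A positive pair is $(X,Y)\sim P_{XY}$, and $Y',Y'_1,Y'_2,\dots$ are independent draws from $P_Y$. A critic is a measurable function $f:\mathcal X\times\mathcal Y\to[0,\infty)$. For CPC it is the exponential of the logit. The class $\mathcal F$ has at most $m$ critics, where $m\ge2$. The $n$ training pairs are split into minibatches of size $B\ge2$. We write $b=B-1$ and $v=n/\log m$.

### 2.1 Preliminary

The retrieval error of a critic is
$$
\mathrm{err}_K(f)=\Pr\Big(\max_{j\le K}f(X,Y'_j)\ge f(X,Y)\Big)=\mathbb E\,\phi_K(U_f),
$$
where $\phi_K(u)=1-(1-u)^K$ and $U_f=\Pr\big(f(X,Y')\ge f(X,Y)\mid X,Y\big)$.

We write the two objectives as losses:
$$
\mathrm{CPC}_K(f)=\mathbb E\log\Big(1+\sum_{j\le K}\frac{f(X,Y'_j)}{f(X,Y)}\Big),\qquad
\mathrm{RPC}_K(f)=\mathbb E_{P_{XY}}(1-f)^2+K\,\mathbb E_{P_XP_Y}f^2 .
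$$
To recover the form used by Tsai et al., take relative parameters with $\gamma/\beta=K$ and put $c=1/\beta+\alpha/\gamma$. At the score $cf-\alpha/\gamma$, their objective equals
$$
\frac1{2\beta}+\frac{\alpha^2}{2\gamma}-\frac{\beta c^2}{2}\,\mathrm{RPC}_K(f).
$$
Thus $K$ is fixed by the minibatch in CPC, but is a free parameter in RPC.

**Definition 1 (Minibatch learner).** A minibatch learner receives the score matrix $(f(X_i,Y_j))_{i,j\le B}$ of every $f\in\mathcal F$ on every minibatch, and returns some $\hat f\in\mathcal F$. It may be randomized. The minimax regret is
$$
\mathrm{Reg}=\sup_{\mathcal X,\mathcal Y,\ |\mathcal F|\le m}\ \inf_{\hat f}\ \sup_{P_{XY}}\ \mathbb E\Big[\mathrm{err}_K(\hat f)-\min_{f\in\mathcal F}\mathrm{err}_K(f)\Big].
$$

This covers the minimization of any objective computed from minibatch scores.

### 2.2 Chebyshev Extrapolation

For $j\ge0$ let
$$
\lambda_j(b)=\binom{2b}{b+j}\Big/\binom{2b}{b},
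$$
which decreases in $j$ and is zero for $j>b$. We omit the argument when it is $b$.

**Definition 2 (Effective minibatch size).** For $s\ge1$ let $L(s)=\max\{j:\lambda_j\ge1/s\}$. The effective minibatch size is $B_{\rm eff}=L(v)^2$.

**Lemma 1 (Size of $L$).**

1. $\min\{b,\lfloor\sqrt{b\log_4s}\rfloor\}\le L(s)\le\min\{b,\sqrt{B\log s}\}$.
2. If $s\to\infty$ and $\log s=o(B)$, then $L(s)^2=(1+o(1))B\log s$.
3. $L(s^c)\ge\lfloor cL(s)\rfloor$ for $0\le c\le1$.

Fix an anchor and its positive, and let $R$ count the in-batch negatives that score at least as high as the positive. Then $R\sim\mathrm{Bin}(b,U_f)$. The next lemma describes what $R$ reveals about $U_f$.

Write $u=\sin^2(\theta/2)$ and $C_j(u)=\cos j\theta$, a polynomial of degree $j$ in $u$. For a law $\pi$ on $[0,1]$, let $P_\pi$ be the law of $\mathrm{Bin}(b,u)$ with $u\sim\pi$. Let $\mu$ be the law of $u$ when $\theta$ is uniform, and put $p=P_\mu$.

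**Lemma 2 (Information in one row).** We have $p\ge1/(2b)$. There is an orthogonal basis $h_0=1,h_1,\dots,h_b$ of $L_2(p)$ such that, for $1\le j\le b$,
$$
\mathbb E\,h_j(\mathrm{Bin}(b,u))=C_j(u),\qquad \|h_j\|_{L_2(p)}^2=\frac1{2\lambda_j},\qquad |h_j|\le\sqrt{b/\lambda_j}.
$$
For any two laws $\pi,\pi'$,
$$
\sum_{k=0}^b\frac{(P_\pi(k)-P_{\pi'}(k))^2}{p(k)}=2\sum_{j=1}^b\lambda_j\Big(\int C_j\,d(\pi-\pi')\Big)^2. \tag{1}
$$

So frequency $j$ costs roughly $1/\lambda_j$ samples. The retrieval error, in turn, is concentrated on frequencies of order $\sqrt K$. Let $S=\mathrm{Bin}(2K,\frac12)-K$, and for a degree $L\le b$ define
$$
q(u)=\sum_{|j|\le L}\Pr(S=j)\big(1-C_{|j|}(u)\big),\qquad
\ell(k)=\sum_{|j|\le L}\Pr(S=j)\big(1-h_{|j|}(k)\big).
$$
The *Chebyshev objective* is the average of $\ell(R)$ over all anchors. Its expectation is $\mathbb E\,q(U_f)$.

**Lemma 3 (Approximation).** Let $x=L^2/K$ and $\delta(x)=7(2+x)e^{-x}$. On $[0,1]$,
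$$
0\le\phi_K-q\le\min\{4e^{-x},\ \delta(x)\,\phi_K\}.
$$

## 3 Analysis

### 3.1 Downstream Task Performance

**Theorem 1 (Minimax regret).** Let $K\ge\max\{2B,36\}$ and $v\ge B^2$. Put $x=L(v/B^2)^2/K$ and $J=L(8Bv)+3\sqrt K$. Then $J<K$ and
$$
\frac18\exp\Big(-\frac{J^2}{K-J}\Big)\ \le\ \mathrm{Reg}\ \le\ (4+2\sqrt x)\,e^{-x}.
$$
The upper bound is attained by minimizing the Chebyshev objective of degree $L(v/B^2)$.

**Corollary 1 (Threshold and exponent).** Consider any sequence of parameters with $K\ge\max\{2B,36\}$ and $v\ge B^3$.

1. $\mathrm{Reg}\to0$ if and only if $K=o(B\min\{B,\log v\})$.
2. If $K=o(B_{\rm eff})$, $B_{\rm eff}=o(K^2)$ and $\log B=o(\log v)$, then
$$
\mathrm{Reg}=\exp\big(-(1+o(1))B_{\rm eff}/K\big).
$$

Part 2 has two simple cases. When $\log v=o(B)$, the regret is $v^{-(1+o(1))B/K}$, so halving the minibatch requires squaring $v$. When $v\ge4^B$, the regret is $\exp(-(1+o(1))B^2/K)$, and more data no longer improves the exponent.

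The same minibatch size suffices for recall at any cutoff, reciprocal rank, and every other bounded ranking metric.

**Proposition 1 (Other ranking metrics).** Let $\rho:\{0,\dots,K\}\to[0,1]$, and measure a critic by $\mathbb E\,\rho(\mathrm{Bin}(K,U_f))$. For every $L\le b$, there is a function of $R$ whose empirical minimizer has expected regret at most
$$
6e^{-L^2/(4K)}+\frac{2B}{\sqrt{v\lambda_L}}.
$$

With $L=L(v^{1/6})$, this bound vanishes under the conditions of Corollary 1(1).

### 3.2 Training Stability

The same polynomial extrapolates the CPC loss. Since $q(0)=0$, there are unique weights with $q=\sum_{j=1}^La_j\phi_j$. For one anchor, let $z_1,\dots,z_b$ be its negative scores divided by its positive score, and define
$$
\hat\ell(z)=\sum_{j=1}^La_j\binom bj^{-1}\sum_{A\subseteq[b],\,|A|=j}\log\Big(1+\sum_{i\in A}z_i\Big).
$$
This is a signed combination of CPC losses on sub-batches.

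**Theorem 2 (Imitating a large minibatch).**

(a) Let $1\le L\le b$ and $K\ge1$. For every distribution and critic with $f(X,Y)>0$ almost surely and $\mathrm{CPC}_1(f)<\infty$,
$$
\big(1-\delta(L^2/K)\big)\,\mathrm{CPC}_K(f)\le\mathbb E\,\hat\ell\le\mathrm{CPC}_K(f).
$$
Moreover, $|\hat\ell(z)|\le\big(1+\sqrt{b/\lambda_L}\big)\log(1+\sum_iz_i)$.

(b) Let $K\ge\max\{2B,36\}$. Suppose a real function $\Phi$ of the score matrix satisfies $|\mathbb E\Phi-\mathrm{CPC}_K(f)|\le\delta\,\mathrm{CPC}_K(f)$ for all such distributions and critics. Then, with $J=b+3\sqrt K$,
$$
\delta\ge\tfrac14\exp\big(-J^2/(K-J)\big).
$$

For example, taking $L=b$ shows that a minibatch of 256 reproduces the expected CPC loss of a minibatch of 8,192 to within 2.5%. This is not a practical recipe, because the factor $\lambda_L^{-1/2}$ in the range bound is at least $e^{L^2/(2B)}$. For retrieval, Theorem 1 shows that an exponential cost in data cannot be avoided.

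The gain also requires giving up monotonicity, which CPC has.

**Proposition 2 (Monotone losses).** Let a row loss $\Psi(s_0;s_1,\dots,s_b)$ be nondecreasing in the negative scores $s_1,\dots,s_b$, with $-\infty<\Psi(1;0,\dots,0)<\Psi(1;2,\dots,2)<\infty$. Let $0<\eta<1$ and suppose $\epsilon=2B/(\eta K)\le1$. Then, under some distribution, a critic with $\mathrm{err}_K\ge1-\eta$ has strictly smaller expected loss than a critic with $\mathrm{err}_K\le\epsilon$.

### 3.3 Minibatch Size Sensitivity and the Relative Parameters

Theorem 1 applies to RPC as well, so an advantage for RPC must use some property of the class. We use the one built into the definition of Tsai et al., where a representation is evaluated with its optimal critic.

A representation is a pair of encoders, one for $X$ and one for $Y$. Assume that the joint law of the two encodings has a density $r$ with respect to the product of their marginals. The *optimal critic* of the representation is $f^*=r/(r+K)$, which is Lemma 1 of Tsai et al. in our normalization.

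**Definition 3 (Instance selection).** A minibatch learner is *instance-selecting* if the law of its output is unchanged when any row of any score matrix is multiplied by a positive number.

This includes minimizing CPC, the objectives constructed above, and any loss that depends only on differences of logits within rows.

**Theorem 3 (RPC against instance selection).**

(a) Let the critics take values in $[0,1]$, and let $\hat f$ minimize the empirical $\mathrm{RPC}_K$ loss with in-batch negatives. For every distribution and every $B\ge2$,
$$
\mathbb E\,\mathrm{err}_K(\hat f)\le4\min_{f\in\mathcal F}\mathrm{RPC}_K(f)+\frac{10(K+1)}{v}.
$$
If $\mathcal F$ contains the optimal critic $f^*$ of some representation, the first term is at most $8\sqrt{\mathrm{err}_K(f^*)}$.

(b) Let $0<\eta\le1/4$ and $L=L(2Bn^2/\eta^2)$, and suppose $\epsilon=2L^2/(\eta K)\le1$. There are $m$ critics and $m$ distributions with the following properties.

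- Under each distribution, every critic is the optimal critic of a representation, and one of them has $\mathrm{err}_K\le\epsilon$ and $\mathrm{RPC}_K\le\epsilon$.
- Every instance-selecting learner has $\mathbb E\,\mathrm{err}_K(\hat f)\ge1-1/m-2\eta$ under at least one of the distributions.

(c) Let $3\le L\le b$ and $K\ge L^2/5$. Some instance-selecting learner satisfies, for every class and distribution,
$$
\mathbb E\,\mathrm{err}_K(\hat f)\le\frac{15K}{L^2}\Big(\min_{f\in\mathcal F}\mathrm{err}_K(f)+B\sqrt{\frac2{v\lambda_L}}\Big).
$$

For fixed $\eta$, Lemma 1 gives $\epsilon=O(B\min\{B,\log n\}/K)$ in part (b). If $B=o(\sqrt K)$, instance selection therefore has a bad instance at every sample size. For larger $B=o(K)$, it needs $n=e^{\Omega(K/B)}$ pairs, while RPC needs $O(K\log m)$. Part (c), with $L=L(\sqrt v)$, shows that for fixed $m$ the amplification factor $K/L^2$ has the right order, apart from the sampling term.

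The representations in part (b) each discard some information. The result is thus compatible with the consistency of CPC when the class contains the density ratio of the raw data.

## 4 Related Work

The role of the number of negatives has mostly been studied for particular losses. Arora et al. (2019), Awasthi et al. (2022) and Bao et al. (2022) do so in latent class models. Li et al. (2026) and Whiteley (2026) relate CPC-type losses to retrieval and similarity search. They bound the bias from using $b$ negatives by $O(1/b)$, with constants exponential in the range of the logits. Our bounds cover all objectives and need no bound on the logits.

Ryu et al. (2025) stress that CPC determines the density ratio only up to scale, and modify it to fix the scale. Theorem 3 measures what that scale is worth. Yuan et al. (2022) reduce the minibatch size by keeping a running statistic for each example, which falls outside Definition 1.

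The closest work is on extrapolating accuracy. Zheng et al. (2018) express multi-class accuracy as a moment of a fixed distribution and extrapolate it by regression. Krichene and Rendle (2020) show that ranking metrics computed on sampled negatives can misorder models, and fit corrected functions of the sampled rank. Our objective is a correction of that kind. To our knowledge, the minimax limit, the extrapolation of the CPC loss and the separation in Theorem 3 are new.

Our tools have several sources:

- The approximation of a $K$-th power in degree about $\sqrt K$ is due to Newman and Rivlin (1976). We follow the random-walk proof (Carne, 1985; Sachdeva and Vishnoi, 2014).
- The eigenvalues in Lemma 2 are classical (see Diaconis et al., 2008).
- Moment matching at Chebyshev nodes follows Wu and Yang (2019).
- Logarithmic extrapolation is known for unseen species (Orlitsky et al., 2016). The exponent $B/K$ has a counterpart in that problem (Polyanskiy and Wu, 2019).
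- Tian et al. (2017) and Vinayak et al. (2019) find two analogous regimes for estimating a binomial mixing law in Wasserstein distance.
- Nowozin (2018) uses signed combinations of sub-batch estimates to debias evidence bounds.

## 5 Conclusion

For worst-case retrieval with $v\ge B^3$, the best objective makes a minibatch of size $B$ worth order $B\min\{B,\log v\}$ distractors. When the class contains the optimal critic of a good representation, RPC passes this limit by using the scale of the scores, which instance selection discards. Two cases remain open. One is the sharp exponent when $v$ is only polynomial in $B$. The other is Theorem 3(b) for objectives that compare scores along both rows and columns, although Theorems 1 and 2 do cover those objectives.

## A Appendix

We use the standard bounds $\frac1{2\sqrt k}\le\binom{2k}{k}4^{-k}\le\frac1{\sqrt{\pi k}}$ for $k\ge1$.

### A.1 Proofs of Lemmas 1–3 in the Main Text

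**Lemma 1.** For $j\le b$,
$$
\Lambda_j:=-\log\lambda_j=\sum_{i=1}^j\log\frac{b+i}{b-i+1}=\sum_{i=1}^j2\,\mathrm{artanh}\frac{2i-1}{2b+1}.
$$
The inequalities $\mathrm{artanh}\,t\ge t$ and $\log(1+t)\le t$ give
$$
\frac{j^2}{b+1/2}\le\Lambda_j\le\frac{j^2}{b-j+1}. \tag{2}
$$
This proves the upper bound in part 1. Applied at $j=L(s)$ and $j=L(s)+1$, it also proves part 2.

Since $\mathrm{artanh}(t)/t$ increases and $j^2=\sum_{i\le j}(2i-1)$, the ratio $\Lambda_j/j^2$ increases in $j$. Hence $\Lambda_j\le j^2\Lambda_b/b^2\le j^2(\log4)/b$, which completes part 1. For $j\le cL(s)$, the same monotonicity gives $\Lambda_j\le c^2\log s\le c\log s$. This is part 3. $\square$

**Lemma 2.** The law $\mu$ is $\mathrm{Beta}(\frac12,\frac12)$, so
$$
p(k)=\binom{2k}{k}\binom{2b-2k}{b-k}4^{-b}\ge\frac1{2b}.
$$
Let $U\sim\mu$ and $R\sim\mathrm{Bin}(b,U)$. Define $A:L_2(\mu)\to L_2(p)$ by $Ag(k)=\mathbb E[g(U)\mid R=k]$. Its adjoint is conditional expectation given $U$. The posterior is $\mathrm{Beta}(k+\frac12,b-k+\frac12)$, so $A$ maps $u^j$ to
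$$
\prod_{i=1}^j\frac{k+i-1/2}{b+i}.
$$
The $j$-th factorial moment of $\mathrm{Bin}(b,u)$ is $b(b-1)\cdots(b-j+1)u^j$. Therefore $A^*A$ maps $u^j$ to $\lambda_ju^j$ plus terms of lower degree.

The operator $A^*A$ is self-adjoint, and the $C_j$ are the orthogonal polynomials of $\mu$. It follows that $A^*AC_j=\lambda_jC_j$. Put $h_j=AC_j/\lambda_j$. Then $A^*h_j=C_j$, the $h_j$ are orthogonal, and $\|h_j\|^2=1/(2\lambda_j)$ for $j\ge1$. The pointwise bound follows from $p\ge1/(2b)$. Equation (1) is Parseval's identity for $(P_\pi-P_{\pi'})/p$ in this basis. $\square$

**Lemma 3.** We have $(1-u)^K=\cos^{2K}(\theta/2)=\mathbb E\cos S\theta$. With $W=S^2/K$,
$$
\phi_K-q=\mathbb E\big[(1-\cos S\theta)\mathbf 1\{W>x\}\big]\ge0.
$$
Hoeffding's inequality gives $\Pr(W>y)\le2e^{-y}$, and so $\phi_K-q\le4e^{-x}$.

For the relative bound, $|\sin jt|\le|j\sin t|$ implies
$$
1-\cos S\theta\le2\min\{1,S^2u\}\le2(1+W)\min\{1,Ku\}.
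$$
Integrating the tail bound gives $\mathbb E[(1+W)\mathbf 1\{W>x\}]\le2(2+x)e^{-x}$. Finally,
$$
\phi_K(u)\ge(1-1/e)\min\{1,Ku\}, \tag{3}
$$
and $4/(1-1/e)<7$. $\square$

### A.2 Proof of the Upper Bound in Theorem 1

Suppose a function of $R$ stays within $\Gamma$ of a constant. Let $Q(f)$ be its expectation and $\hat Q(f)$ its empirical average. The latter is a mean of $n/B$ independent minibatch averages. Hoeffding's lemma and the maximal inequality give $\mathbb E\max_f(Q(f)-\hat Q(f))\le\Gamma\sqrt{2B/v}$. Since $\mathbb E\min_f\hat Q\le\min_fQ$, the empirical minimizer satisfies
$$
\mathbb E\,Q(\hat f)\le\min_fQ(f)+\Gamma\sqrt{2B/v}. \tag{4}
$$

Take the Chebyshev objective with $L=L(v/B^2)$. By Lemma 2 we may use
$$
\Gamma=\sum_{0<|j|\le L}\Pr(S=j)\sqrt{b/\lambda_{|j|}}.
$$
By (2) with $K$ in place of $b$,
$$
\Pr(S=j)=\Pr(S=0)\,\lambda_{|j|}(K)\le(\pi K)^{-1/2}e^{-j^2/(K+1/2)}.
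$$
The sequence $e^{-j^2/(K+1/2)}\lambda_j^{-1/2}$ is nondecreasing for $j\le b$, because its logarithmic increments are at least $(2j-1)\big(\frac1{2b+1}-\frac1{K+1/2}\big)\ge0$. Also $L\le K/2$ gives $L^2/(K+1/2)\ge x-1/8$. Hence
$$
\Gamma\le\frac{2e^{1/8}}{\sqrt\pi}\sqrt x\,e^{-x}\sqrt{b/\lambda_L}.
$$
Since $1/\lambda_L\le v/B^2$, we obtain $\Gamma\sqrt{2B/v}\le2\sqrt x\,e^{-x}$. Lemma 3 gives $Q\le\mathrm{err}_K\le Q+4e^{-x}$, and (4) completes the proof. $\square$

### A.3 A Construction for the Lower Bounds

Fix an integer $N$ and a law $\pi$ on $[0,1]$. Draw $w\sim\pi$ and an independent uniform $\xi\in[N]$, and put $t(w)=\max\{1,\lceil wN\rceil\}$. Draw a permutation $H$ of $[N]$ uniformly subject to $H(\xi)\le t(w)$. We call
$$
X=(\xi,w),\qquad Y=(\xi,H)
$$
a *block with prior $\pi$*. We say that $(\xi,w)$ *matches* $(\xi',H)$ if $H(\xi)\le t(w)$.

Given $X$, the density of $H$ with respect to the uniform law is $\frac N{t(w)}\mathbf 1\{\text{match}\}$. Its average over $\xi$ is $1$, so $H$ is uniform. We use two critics, neither of which depends on $\pi$:

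- The representation $(X,H)$ has optimal critic $f^*=\mathbf 1\{\text{match}\}/(1+Kt(w)/N)$.
- For $Z>1$, the critic $f^Z$ equals $1$ if $\xi=\xi'$, equals $Z$ on all other matches, and equals $0$ otherwise.

For both critics, $w\le U_f\le w+2/N$. Their errors therefore converge to $\int\phi_K\,d\pi$ as $N\to\infty$.

Each anchor has a *match vector* in $\{0,1\}^b$, recording which in-batch negatives it matches. With probability tending to one, all sampled $\xi_i$ are distinct. In that case, given the $X_i$ and the values $H_j(\xi_j)$, the values $H_j(\xi_i)$ for $i\ne j$ are sampled without replacement from $N-1$ values, independently over $j$.

Consequently, given the $w_i$, the match indicators converge in law to independent $\mathrm{Bernoulli}(w_i)$ variables. In the limit, the match vectors are independent, each has a sum with law $P_\pi$, and each is uniform given its sum. Divergences between their laws thus equal the divergences between the laws $P_\pi$.

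The match vectors take finitely many values, so the convergence holds in total variation and is uniform over learners. We compute in the limit and then take $N$ large.

### A.4 Proof of the Lower Bound in Theorem 1, and of Corollary 1

**Part I: Two priors.** Fix $L\le b$ and put $J=L+3\sqrt K$. Since $L\le K/2-1$ and $K\ge36$, we have $J\le K-1$. Let $M=\lceil\sqrt K\rceil$, and let
$$
F(\theta)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{ij\theta}\ge0
$$
be the Fejér kernel. Define
$$
g(\theta)=F(\theta)\cos((L+M)\theta)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)\cos((L+M+j)\theta).
$$
Let $\pi_\pm$ have densities $(1+F\pm g)/2$ with respect to $\mu$. These densities integrate to one and are at least $1/2$.

The integral $\int C_jg\,d\mu$ vanishes for $j\le L$ and lies in $[0,1/2]$ otherwise. Since $P_{\pi_\pm}\ge p/2$, equation (1) gives
$$
\mathrm{KL}(P_{\pi_\pm}\|P_{\pi_\mp})\le\chi^2(P_{\pi_\pm}\|P_{\pi_\mp})\le b\lambda_{L+1}. \tag{5}
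$$

The gap between the two errors is
$$
G:=\int\phi_K\,d(\pi_--\pi_+)=\int(1-u)^Kg\,d\mu=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)\Pr(S=L+M+j).
$$
The weights sum to $M$, and $L+2M-1\le J$. By (2) with $K$ in place of $b$,
$$
G\ge M\Pr(S=0)\,\lambda_{L+2M-1}(K)\ge\frac12\exp\Big(-\frac{J^2}{K-J}\Big). \tag{6}
$$

**Part II: The class.** Take $L=L(8Bv)$ and $d=\lfloor\log_2m\rfloor\ge\frac12\log m$. A pair now consists of a uniform label $z\in[d]$, included in $X$, and two blocks that are independent given $z$. For $\tau\in\{1,2\}^d$, the distribution $P_\tau$ gives block $\tau_z$ the prior $\pi_+$ and the other block the prior $\pi_-$.

For $\sigma\in\{1,2\}^d$, the critic $f_\sigma$ applies $f^Z$ with $Z=2$ to block $\sigma_z$. In the limit, its regret under $P_\tau$ is $G$ times the fraction of coordinates on which $\sigma$ and $\tau$ differ.

Reveal to the learner the label and both match vectors of every anchor. In the limit, these are $n$ i.i.d. observations that determine all score matrices. If $\tau$ and $\tau'$ differ in one coordinate, (5) bounds the KL divergence between the two samples by
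$$
\frac nd\cdot2b\lambda_{L+1}\le\frac{2nb}{8Bvd}\le\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\tau$, every learner therefore gets each coordinate wrong with probability at least $1/4$. Hence $\mathrm{Reg}\ge G/4$, and (6) completes the proof. $\square$

**Corollary 1.** Put $D=B\min\{B,\log v\}$. Since $v\ge B^3$, we have $v/B^2\ge v^{1/3}$ and $8Bv\le v^3$.

If $D/K\to\infty$, then $B,v\to\infty$, and Lemma 1(1) gives $x\to\infty$. So the regret vanishes. If $D/K$ is bounded along a subsequence, then $J=O(\sqrt K)$ there. Together with $J\le K-1$, this keeps $J^2/(K-J)$ bounded, so the regret does not vanish.

Under the assumptions of part 2, both $v/B^2$ and $8Bv$ equal $v^{1+o(1)}$. By Lemma 1(3), both degrees in Theorem 1 are $(1+o(1))L(v)$. Since $\sqrt K=o(L(v))$ and $L(v)=o(K)$, both bounds have exponent $(1+o(1))L(v)^2/K$. $\square$

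### A.5 Proof of Proposition 1 in the Main Text

Let $\psi_\theta=(\cos\frac\theta2,\sin\frac\theta2)^{\otimes K}$. Then $\mathbb E\,\rho(\mathrm{Bin}(K,u))=\langle\psi_\theta,D\psi_\theta\rangle$ for a diagonal matrix $D$ with entries in $[0,1]$.

Expand each factor in the orthonormal basis $(1,\mp i)/\sqrt2$. This gives
$$
\psi_\theta=\sum_{k=0}^Ke^{i(k-K/2)\theta}\psi^{(k)},
$$
where the vectors $\psi^{(k)}$ are orthogonal and $\|\psi^{(k)}\|^2=\binom Kk2^{-K}$.

Let $\psi'_\theta$ keep the terms with $|k-K/2|\le L/2$. Hoeffding's inequality gives $\|\psi_\theta-\psi'_\theta\|^2\le2e^{-L^2/(2K)}$. The even part of $\langle\psi'_\theta,D\psi'_\theta\rangle$ is thus a polynomial $\sum_{j\le L}c_jC_j$ with values in $[0,1]$. It approximates $\mathbb E\,\rho(\mathrm{Bin}(K,u))$ to within $2\sqrt2\,e^{-L^2/(4K)}$.

By Lemma 2, the function $\sum_jc_jh_j$ is unbiased for this polynomial and has squared $L_2(p)$ norm at most $1/\lambda_L$. It is therefore bounded by $\sqrt{2b/\lambda_L}$. Apply (4) and add twice the approximation error. $\square$

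### A.6 Proofs of Theorem 2 and Proposition 2 in the Main Text

**Theorem 2(a).** For $z\ge0$,
$$
\log(1+z)=\int_0^\infty(1-e^{-tz})\frac{e^{-t}}t\,dt.
$$
Put $V_t=1-\mathbb E[e^{-tf(X,Y')/f(X,Y)}\mid X,Y]\in[0,1]$. The negatives are independent, so
$$
\mathrm{CPC}_j(f)=\mathbb E\int_0^\infty\phi_j(V_t)\frac{e^{-t}}t\,dt\le j\,\mathrm{CPC}_1(f)<\infty.
$$
Thus $\mathbb E\hat\ell=\sum_ja_j\mathrm{CPC}_j(f)$ is the same integral with $q$ in place of $\phi_j$. Lemma 3 gives the two-sided bound.

For the range, consider the function of $\zeta\in\{0,1\}^b$ given by
$$
\sum_ja_j\binom bj^{-1}\sum_{|A|=j}\mathbf 1\{\zeta_i=1\text{ for some }i\in A\}.
$$
It depends only on $|\zeta|$ and has mean $q(u)$ under i.i.d. $\mathrm{Bernoulli}(u)$ coordinates. The binomial probabilities are linearly independent polynomials in $u$, so it equals $\ell(|\zeta|)$.

Now let the coordinates of $\zeta^t$ be independent with means $1-e^{-tz_i}$. Then
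$$
\hat\ell(z)=\int_0^\infty\mathbb E\,\ell(|\zeta^t|)\frac{e^{-t}}t\,dt.
$$
Since $\ell(0)=0$, we have $|\mathbb E\,\ell(|\zeta^t|)|\le\|\ell\|_\infty(1-e^{-t\sum_iz_i})$. Lemma 2 gives $\|\ell\|_\infty\le1+\sqrt{b/\lambda_L}$, and integration proves the claim. $\square$

**Theorem 2(b).** Use one block, the critic $f^Z$, and the priors $\pi_\pm$ with $L=b$. By (5), the two limiting laws of the score matrix coincide. For fixed $Z$ the matrix takes finitely many values, so the two limits of $\mathbb E\Phi$ coincide as well.

The two limits of $\mathrm{CPC}_K(f^Z)$ are $c_\pm=\mathbb E_{w\sim\pi_\pm}\log(1+Z\,\mathrm{Bin}(K,w))$. The hypothesis therefore gives $c_--c_+\le\delta(c_-+c_+)$. As $Z\to\infty$, we have $c_\pm/\log Z\to\int\phi_K\,d\pi_\pm$. Hence $G\le2\delta$, and (6) applies. $\square$

**Proposition 2.** Put $w_0=1/(\eta K)$. Apply $f^Z$ with $Z=2$ to two independent blocks, with priors $(1-Bw_0)\delta_0+Bw_0\delta_1$ and $\delta_{w_0}$. The first error converges to $Bw_0=\epsilon/2$. The second is at least $1-e^{-1/\eta}\ge1-\eta$.

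Rescale $\Psi$ affinely so that its two displayed values are $0$ and $1$. The first expected loss converges to $Bw_0$. By monotonicity and a union bound, the second has limit at most $bw_0<Bw_0$. Take $N$ large. $\square$

### A.7 Proof of Theorem 3 in the Main Text

**Part (a).** If $0\le s\le s'$, then $(1-s)^2+s'^2\ge1/2$. On the event of a retrieval error, therefore,
$$
(1-f(X,Y))^2+\sum_{j\le K}f(X,Y'_j)^2\ge\tfrac12.
$$
Taking expectations gives $\mathrm{err}_K\le2\,\mathrm{RPC}_K$.

The estimation step is standard. The empirical loss $\widehat{\mathrm{RPC}}_K$ is the average, over ordered pairs $i\ne j$ in a common minibatch, of
$$
(1-f(X_i,Y_i))^2+Kf(X_i,Y_j)^2\in[0,K+1].
$$
By pairing the indices within each minibatch in all possible ways, we can write it as an average of means of $n'=(n/B)\lfloor B/2\rfloor\ge n/3$ i.i.d. terms.

Put $\kappa=1-1/e$ and $s=n'/(K+1)$. Jensen's inequality and the bound $e^{-y}\le1-\kappa y$ on $[0,1]$ give
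$$
\mathbb E\exp\big(s(\kappa\,\mathrm{RPC}_K(f)-\widehat{\mathrm{RPC}}_K(f))\big)\le1.
$$
Summing over $f$ and applying Jensen's inequality again yields
$$
\kappa\,\mathbb E\,\mathrm{RPC}_K(\hat f)\le\min_f\mathrm{RPC}_K(f)+\frac{3(K+1)}v.
$$
The first claim follows because $2/\kappa<4$ and $6/\kappa<10$.

For the second claim, identify $X$ and $Y$ with their encodings and put $D=K/(r(X,Y)+K)$. Direct substitution gives $\mathrm{RPC}_K(f^*)=\mathbb ED$. Let $\tilde Y$ be a conditionally independent copy of $Y$ given $X$, with corresponding values $\tilde r$ and $\tilde D$. A change of measure gives
$$
KU_{f^*}=\mathbb E\big[(K/\tilde r)\mathbf 1\{\tilde r\ge r\}\mid X,Y\big]\ge\mathbb E\big[\tilde D\,\mathbf 1\{\tilde D\le D\}\mid X,Y\big].
$$
The right side is at most one. By (3), symmetry and conditional independence,
$$
\mathrm{err}_K(f^*)\ge\frac\kappa2\,\mathbb E\min\{D,\tilde D\}\ge\frac14\,\mathbb E[D\tilde D]\ge\frac14(\mathbb ED)^2.
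$$
Thus $\mathrm{RPC}_K(f^*)\le2\sqrt{\mathrm{err}_K(f^*)}$. $\square$

**Part (b).** Since $\lambda_1\ge1/2$, we have $L\ge1$. Hence $w_0:=1/(\eta K)\le1/2$. Define $a$ by $\tanh a=\sqrt{w_0}$.

Let $u_0,\dots,u_L$ be the extremal points of the Chebyshev polynomial $T_L$, mapped affinely to $[w_0,1]$. Lagrange interpolation gives weights $\omega_k$ such that $P(0)=\sum_k\omega_kP(u_k)$ for every polynomial $P$ of degree at most $L$. The weights alternate in sign, because $0$ lies to the left of all nodes. Taking $P=1$, and then the rescaled $T_L$, gives
$$
\sum_k\omega_k=1,\qquad\sum_k|\omega_k|=T_L\Big(\frac{1+w_0}{1-w_0}\Big)=\cosh(2La).
$$
The positive and negative parts $\omega^\pm$ of $\sum_k\omega_k\delta_{u_k}$ therefore have masses $\cosh^2(La)$ and $\sinh^2(La)$. Define the probability measures
$$
\pi_{\rm good}=\frac{\delta_0+\omega^-}{\cosh^2(La)},\qquad\pi_{\rm bad}=\frac{\omega^+}{\cosh^2(La)}.
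$$
They agree on polynomials of degree at most $L$. By (1) and the Cauchy–Schwarz inequality,
$$
\mathrm{TV}(P_{\pi_{\rm good}},P_{\pi_{\rm bad}})\le\sqrt{2b\lambda_{L+1}}\le\eta/n. \tag{7}
$$

Take $m$ independent blocks, and let $f_k$ be the optimal critic $f^*$ of block $k$. Under $P_k$, block $k$ has the good prior and all other blocks have the bad prior.

The good prior has mass $\tanh^2(La)\le L^2w_0=\epsilon/2$ away from zero. Since $\mathrm{RPC}_K(f^*)=\mathbb E[KU_{f^*}/(1+KU_{f^*})]$, both the error and the RPC loss of $f_k$ are at most $\epsilon/2+K/N$. This is at most $\epsilon$ for large $N$. Every other critic has $U_f\ge w_0$, and so has error at least $1-\eta$.

Dividing each row of a score matrix by its diagonal entry leaves only the match indicators. The output of an instance-selecting learner therefore depends only on the match vectors. Under the auxiliary distribution in which all blocks are bad, the learner returns some $f_k$ with probability at most $1/m$. By (7), it returns $f_k$ under $P_k$ with probability at most $1/m+\eta+o(1)$, uniformly over learners as $N\to\infty$. For large $N$, its expected error is at least
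$$
(1-1/m-\eta-o(1))(1-\eta)\ge1-1/m-2\eta.\qquad\square
$$

**Part (c).** Use the Chebyshev objective of degree $L$ built for $K'=\lfloor L^2/5\rfloor$, so that $L^2/10\le K'\le K$. It depends only on ranks within rows, and its minimizer is therefore instance-selecting.

The function $\delta$ is decreasing and $\delta(5)<1/3$. Lemma 3 thus gives $q\le\phi_{K'}\le\frac32q$. Concavity of $t\mapsto1-(1-u)^t$ gives $\phi_{K'}\le\phi_K\le(K/K')\phi_{K'}$. Together,
$$
q\le\phi_K\le\frac{15K}{L^2}\,q.
$$
Applying (4) with $\Gamma=\sqrt{b/\lambda_L}$ completes the proof. $\square$
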